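# Relative-Error Influence Minimization via Level-Integrated Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Influence minimization by node blocking asks for $k$ vertices whose deletion most reduces the expected spread from given sources. For the Independent Cascade model, Chen and Wang recently gave an unbiased estimator whose variance is at most that of plain sampling, together with certificates that are valid with high probability. However, the relative variance can be exponential in the number of vertices, and the number of samples needed for a certificate is not bounded by any function of the graph size. We remove both limitations on every directed network with $n$ vertices and $m$ edges. Our main idea is to integrate over every edge that would make a partial cascade much rarer. After polynomial-time preprocessing, a budget of $T$ samples, each of amortized cost $\tilde O(m)$, gives unbiased estimates with relative variance $O(n^2/T)$ for every blocking plan. This holds for the true objective and for its lower and upper bounds. Moreover, $O(n^2\varepsilon^{-2}\log n)$ samples preserve the values of all plans at once within a factor $1\pm\varepsilon$. In both results the dependence on $n$ is optimal up to logarithmic factors. We also select and certify a plan in expected time $\tilde O(mn\varepsilon^{-4})$ for every budget and all edge probabilities, with guarantees on both ends of the certificate.

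## I. Introduction

Node blocking is a standard way to model interventions against rumors and epidemics [3], [4]. Under the *Independent Cascade* (IC) model [2], each edge transmits independently with a given probability. The task is to delete at most $k$ non-source vertices so as to maximize the *influence reduction* $D$, the expected number of prevented activations. This function is not submodular, so recent methods work with a submodular lower bound $\underline D$ and a submodular upper bound $\overline D$ [1], [4]–[6]. All three are estimated by sampling.

The algorithm SIG of Chen and Wang [1] averages each sample exactly over the edges leaving the sources. They prove that this does not increase the variance for fixed plans [1, Theorem 3]. They also prove that the reported bounds satisfy $L\le D(B)\le \mathrm{OPT}\le U$ with probability at least $1-1/n$ [1, Theorem 4].

Neither theorem bounds the number of samples needed. Consider a path with 40 vertices after the source and probability $1/2$ on each edge. Blocking the last vertex has value $2^{-40}$, and a SIG sample detects this with probability $2^{-39}/40$. The rarity is spread over the whole path, so averaging over the first edge hardly helps. Such plans must be compared whenever the vertices near the sources cannot be blocked.

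We therefore measure how rare a partial cascade is by summing the inverse activation probabilities of its vertices. When an edge would push this sum past twice its value at the start of the current level, we keep both outcomes of the edge with their exact probabilities. We then replicate the rarer branch. Random lifetimes keep the replicas cheap. We call this *level-integrated sampling* (LIS).

Our contributions are as follows.

- **Relative variance.** LIS is unbiased for $\underline D$, $D$ and $\overline D$. With at most $T$ samples in expectation, its relative variance is at most $216n^2/T$ for every plan (Theorem 1). For SIG it can be $2^{\Omega(n)}/T$.
- **All plans at once.** A collection of expected size $O(n^2\varepsilon^{-2}\log n)$ estimates all plans of size at most $k$ within $1\pm\varepsilon$ (Theorem 2). Its size does not depend on $k$, and plans chosen from it need no independent validation. We build it in time $\tilde O(kmn^2\varepsilon^{-2})$.
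- **Solution quality.** When every non-source vertex may be blocked, a simpler algorithm returns $B,L,U$ such that, with probability at least $1-1/n^2$,
$$\gamma'\,\underline{\mathrm{OPT}}\le L\le D(B)\le \mathrm{OPT}\le U\le \overline{\mathrm{OPT}}/\gamma'.$$
Here $\gamma'=1-1/e-5\varepsilon$, and the outer optima are those of $\underline D$ and $\overline D$. The expected time is $\tilde O(mn\varepsilon^{-4})$ in general and $\tilde O(m+n^2\varepsilon^{-4})$ under weighted cascade (Theorems 3 and 4).
- **Optimality.** For estimating $D$, the factor $n^2$ in the first two results cannot be reduced below order $n^2/\log^2 n$ (Theorem 6).

These are worst-case guarantees. SIG may be faster on a particular network, and we report no experiments. As in earlier sandwich methods, our guaranteed ratio for $D$ depends on the gap between the two bounds.

**Outline.** Section II discusses earlier work, and Section III fixes notation and tools. Section IV describes the algorithms, which Section V analyzes. Section VI gives the lower bounds, and Section VII concludes.

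## II. Related Work

*Influence minimization.* Xie et al. [3] score blockers with dominator trees of sampled graphs. Wang et al. introduce the common-path lower bound [4] and the selected-path upper bound [5]. SIG [1] integrates both bounds over the source edges. More recently, X. Chen [6] estimates all three objectives with reverse flow sketches. That method maximizes the two bounds in expected time $\tilde O(km\,\mathbb E[\sigma(v^*)]/(\varepsilon^2\underline{\mathrm{OPT}}))$, where $\sigma(v^*)$ is the spread of a vertex drawn in proportion to its in-degree. This time grows without limit as $\underline{\mathrm{OPT}}\to0$. These methods draw the internal edges from their original distribution, so they all face the path example above.

*Reliability and rare events.* The closest technical work is the recent approximation scheme of Feng, Fu and Guo [7] for two-terminal reliability, which we use in preprocessing. Restarting saved explorations and applying Harris's inequality [8] also underlie their algorithm. Their explorations skip vertices that have already been resolved. This suffices for reachability, but deciding whether a blocker saves a target requires the whole active subgraph. The generic reduction from sampling to counting [11] would supply such subgraphs in polynomial time, at the price of a reliability computation for each edge of each sample. LIS spends amortized time $\tilde O(m)$ per sample. Splitting and random termination are classical [9], and Aldous and Vazirani [10] analyze splitting on general trees.

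*Sparsification and budget-independent algorithms.* Our thinning step is a form of sensitivity sampling [13], and its analysis by scales follows the pattern of cut sparsification [12]. Seddighin [14] and Zhang [15] remove the factor $k$ from the running time of influence maximization. From this line of work we borrow the idea of spending an $\varepsilon$ fraction of the budget to make sampling cheaper.

## III. Preliminaries

### A. Notation

Let $G$ be a directed graph with $n$ vertices, $m$ edges, edge probabilities $p_e$ and source set $S$. A *live-edge graph* $\Phi$ contains each edge $e$ independently with probability $p_e$.

We merge $S$ into one vertex $s$. The edge $(s,v)$ receives probability $q_v=1-\prod_{u\in S}(1-p_{uv})$. We delete loops, edges into $s$, edges of probability zero, and vertices that $s$ cannot reach. None of this changes the objectives below. Let $C$ be the set of remaining non-source vertices and let $M=|C|$. We may assume $1\le k\le M$.

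A vertex is *active* if $s$ reaches it in $\Phi$. Let $X\subseteq C$ be the set of active non-source vertices, and put
$$a_v=\Pr(v\in X),\qquad \alpha(B)=\sum_{b\in B}a_b,\qquad \pi=\Pr(X\ne\varnothing)=1-\prod_v(1-q_v).$$
Arithmetic, rounding and uniform random draws have unit cost. The notation $\tilde O$ hides polylogarithmic factors in the graph size, $1/\varepsilon$ and $1/\delta$.

### B. Problem Specification

**Definition 1 (Common-Path Set and Selected Path [1], [4], [5]).** For $t\in X$, the *common-path set* of $t$ consists of the vertices of $C$ on every live path from $s$ to $t$, including $t$. The *selected path* of $t$ is the lexicographically first shortest live path from $s$ to $t$. Both are empty if $t\notin X$.

This is the path chosen in [1]. For a *plan* $B\subseteq C$, define three indicators of a pair $(t,\Phi)$:

- $\underline g_B=1$ if $B$ meets the common-path set of $t$;
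- $g_B=1$ if $t$ is active in $\Phi$ but not in $\Phi-B$;
- $\overline g_B=1$ if $B$ meets the selected path of $t$.

They satisfy $\underline g_B\le g_B\le\overline g_B$. Each is monotone in $B$ and vanishes for $B=\varnothing$. Each depends on $B$ only through $B\cap X$, and on $\Phi$ only through its *active subgraph*, formed by the live edges with active tails.

For a function $g$ of pairs, write $\mu(g)=\sum_{t\in C}\mathbb E\,g(t,\Phi)$. The three objectives are
$$\underline D(B)=\mu(\underline g_B),\qquad D(B)=\mu(g_B),\qquad \overline D(B)=\mu(\overline g_B).$$
An active blocker belongs to its own common-path set, so
$$\alpha(B)\le\underline D(B)\le D(B)\le\overline D(B).\tag{1}$$

**Problem 1 (Influence Minimization [3], [4]).** Maximize $D(B)$ over $B\subseteq C$ with $|B|\le k$.

We denote the optimum by $\mathrm{OPT}$. The optima of $\underline D$ and $\overline D$ under the same budget are $\underline{\mathrm{OPT}}$ and $\overline{\mathrm{OPT}}$.

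A *collection* $W$ is a finite list of pairs $(t,\Phi)$ with nonnegative weights. We write $W(g)$ for the weighted sum of $g$ over the list.

### C. Coverage, Reliability and Concentration

**Lemma 1 (Weighted Coverage).** Let $f$ be a weighted coverage function on at most $n$ vertices.

1. For $i\le j$, the optimum of $f$ with budget $i$ is at least $i/j$ times its optimum with budget $j$.
2. Threshold greedy [16] attains at least $1-1/e-\varepsilon$ times the optimum for a given budget. It makes $O(\varepsilon^{-1}\log(n/\varepsilon))$ passes. Each pass evaluates one marginal gain per vertex with respect to a growing solution.

The first part follows by taking a random subset of an optimal solution.

**Lemma 2 (Reliability [7, Theorem 1]).** Given $v\in C$ and $\eta\in(0,1]$, a randomized algorithm runs in time $\tilde O(nm\eta^{-2})$ and, with probability at least $3/4$, returns a number in $[(1-\eta)a_v,(1+\eta)a_v]$.

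**Lemma 3 (Bernstein's Inequality).** Let $Y$ be a sum of independent variables with values in $[0,b]$. For $\eta\in(0,1]$ and $d>0$,
$$\Pr\bigl(|Y-\mathbb EY|>\eta\,\mathbb EY+2bd/\eta\bigr)\le2e^{-d}.$$

This follows from the usual tail bound $2\exp(-r^2/(2b\,\mathbb EY+2br/3))$ for a deviation $r$, because $r=\eta\,\mathbb EY+2bd/\eta$ satisfies $r^2\ge2bd\,\mathbb EY+2bdr$.

Harris's inequality [8] states that increasing events of independent edges are positively correlated. Applied to the events that $s$ reaches $v$ and that $v$ reaches $b$, it gives
$$\Pr(v\text{ reaches }b)\le a_b/a_v.\tag{2}$$

## IV. Level-Integrated Sampling and Blocker Selection

### A. Overview

Given $\varepsilon,\delta\in(0,1)$, LIS performs three steps.

1. **Calibrate.** Compute a score $c_v>0$ for each $v\in C$. The scores are *calibrated* if $1/a_v\le c_v\le2/a_v$ for all $v$.
2. **Build weighted samples.** Run a branching exploration guided by the scores to obtain a collection $W_1$ (Section IV-B).
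3. **Thin.** Subsample $W_1$ to obtain a smaller collection $W_2$ (Section IV-C).

For the first step, let $\hat a_v$ be the median of $O(\log(n/\delta))$ runs of Lemma 2 with $\eta=1/3$. Set $c_v=4/(3\hat a_v)$, or $c_v=1$ if $\hat a_v=0$. These scores are calibrated with probability at least $1-\delta/3$.

Section IV-D gives a separate, faster algorithm for Problem 1, where an error that is small relative to the optimum suffices.

### B. Building Weighted Samples

We explore $\Phi$ from $s$ by breadth-first search, one edge at a time. Every edge leaving a reached vertex is examined, even if its head has already been reached.

A *state* $y$ records the edges examined so far and their outcomes. Let $|y|\le m$ be their number, and let $Z(y)\subseteq C$ be the set of reached vertices. The *potential* of $y$ is
$$\Psi(y)=1+\sum_{v\in Z(y)}c_v .$$
A state is *terminal* if no edge remains to be examined. A terminal state determines the active subgraph, so we use it in place of $\Phi$. A nonterminal state has successors $y^1$ and $y^0$, in which the next edge is live and dead, respectively.

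For a parameter $\theta>0$, put $N=\theta(m+1)$. The collection $W_1$ consists of all pairs output by calling Algorithm 1 on the initial state with weight $1$.

**Algorithm 1: Split$(x,w)$**

1. Set $\psi=2\Psi(x)$. Round $wN\psi$ at random to an adjacent integer, preserving its mean, and run that many independent *trials*.
2. Each trial starts with $y=x$ and weight $u=1/(N\psi)$. For $i=1,2,\dots$ it does the following.
   - **(a)** If $y$ is terminal, then with probability $i/(m+1)$ output $(t,y)$ with a uniform $t\in C$ and weight $uM(m+1)/i$. End the trial in either case.
   - **(b)** Let $e$ be the next edge. If $\Psi(y^1)>\psi$, call Split$(y^1,p_eu)$, and then set $y\leftarrow y^0$ and $u\leftarrow(1-p_e)u$.
   - **(c)** If instead $\Psi(y^1)\le\psi$, move to $y^1$ with probability $p_e$ and to $y^0$ otherwise.
   - **(d)** With probability $1/(i+1)$, end the trial. Otherwise set $u\leftarrow u(i+1)/i$.

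Step (b) integrates over the edges that leave the current level. Step (d) makes a trial survive to iteration $i$ with probability $1/i$. At the start of iteration $i$, we have
$$\Psi(y)\le\psi,\qquad u\le \frac{i}{N\psi},\qquad |y|=|x|+i-1.\tag{3}$$
In particular, $i\le m+1$.

### C. Thinning the Collection

For a parameter $K>0$, keep each pair $(t,y)$ of $W_1$ independently with probability $\min\{1,Kw\Psi(y)\}$, where $w$ is its weight. Divide the weight of each kept pair by this probability. The result is $W_2$. For simultaneous accuracy we use
$$\eta=\varepsilon/4,\qquad \ell=\ln(36M/\delta),\qquad \theta=36Mk\ell/\eta^2,\qquad K=8\ell/\eta^2.\tag{4}$$

### D. Selecting and Certifying Blockers

A *batch of rate* $\nu$ consists of $\lceil\pi\nu\rceil$ independent cascades, each conditioned on at least one source edge being live. Each has weight $\pi/\lceil\pi\nu\rceil\le1/\nu$, and we score all of its targets. A batch gives an unbiased estimate of any quantity that vanishes when $X=\varnothing$. A batch *avoids* $B_0$ if it uses the same conditioning but never enters $B_0$.

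The algorithm first blocks a small set $B_0$ of frequently active vertices, which makes the remaining cascades cheap. For $A\subseteq C\setminus B_0$, define
$$H(A)=D(B_0)+D_{G-B_0}(A)=D(B_0\cup A).$$
Define $\underline H$ and $\overline H$ by replacing $D_{G-B_0}$ with $\underline D_{G-B_0}$ and $\overline D_{G-B_0}$.

**Algorithm 2: Selection and certification**, for $0<\varepsilon\le1/50$

Set $\gamma=1-1/e-\varepsilon$, $J=\lceil\log_2(2M^2)\rceil$ and $\ell'=\ln(8n^3(J+1))$. For $j=0,\dots,J$, run the following stage.

1. Set $\tau=2^{-j}\pi M$ and $\nu=4M\ell'/(\varepsilon^2\tau)$.
2. Estimate all $a_v$ from a batch of rate $\nu$. Let $B_0$ consist of the $\lfloor\varepsilon k\rfloor$ vertices with the largest estimates.
3. Estimate $D(B_0)$ from a fresh batch of rate $\nu$. Draw a fresh batch of rate $k\nu$ that avoids $B_0$. Together these give estimates $\underline h,h,\overline h$ of $\underline H,H,\overline H$.
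4. Apply threshold greedy to $\underline h$ with budget $k-|B_0|$, obtaining $A$. Apply it to $\overline h$ with budget $k$, obtaining $A'$.
5. Set
$$L=\frac{h(A)-\varepsilon\tau}{1+\varepsilon},\qquad U=\frac{\overline h(A')/\gamma+\varepsilon\tau}{1-\varepsilon}.$$
6. If $L\ge\tau$ or $j=J$, return $B=B_0\cup A$, $L$ and $U$.

Each of $\underline h$ and $\overline h$ is a nonnegative constant plus a coverage function, so the ratios in Lemma 1 apply to it.

## V. Analysis

### A. Unbiasedness and Sample Count

We first show that branching preserves expectations and creates few trials.

**Lemma 4 (Weights and Counts).** Let $g$ depend only on the target and the active subgraph. For any positive scores, $\mathbb EW_1(g)=\mathbb EW_2(g)=\mu(g)$. For calibrated scores, the expected number of trials is at most $12NM$, and
$$\mathbb E|W_1|\le12\theta M,\qquad \mathbb E|W_2|\le3KM^2.$$

*Proof.* Let $\Pr(y)$ be the probability that an ordinary exploration passes through $y$. In both (b) and (c), a trial of weight $u$ sends expected weight $p_eu$ to $y^1$ and $(1-p_e)u$ to $y^0$. Rounding and step (d) preserve expected weight. By induction on $|y|$, the expected total weight of the trials that start an iteration at $y$ is $\Pr(y)$. At a terminal state, a trial contributes $u\sum_tg(t,y)$ in expectation. Hence $\mathbb EW_1(g)=\mu(g)$. Thinning preserves this expectation.

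Call $x$ an *entry state* if it is the initial state, or if its potential exceeds twice that of the last entry state before it. Split is called only at entry states, and the calls at $x$ have expected total weight $\Pr(x)$. The expected number of trials is therefore $2N\sum_x\Pr(x)\Psi(x)$, where the sum is over entry states.

Along one exploration, the potentials of the entry states sum to at most twice the final potential. The final potential has mean $1+\sum_va_vc_v\le3M$. This gives the bound $12NM$.

Without step (d), a trial would reach a terminal state at some iteration $i$. It survives until then with probability $1/i$, so it outputs a pair with probability $1/(m+1)$. Thus $\mathbb E|W_1|\le12\theta M$. Finally, $\mathbb E|W_2|\le K\,\mathbb EW_1(\Psi)=K\mu(\Psi)\le3KM^2$. ∎

### B. Relative Variance

The potential bounds the conditional activation probability of every vertex. This is why one sampler serves all plans.

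**Lemma 5 (Potential Bound).** Suppose that the scores are calibrated. For every state $y$ and every $b\in C$,
$$\Pr(b\in X\mid y)\le a_b\Psi(y),$$
where the unexamined edges are drawn independently.

*Proof.* Suppose that $b$ is active. On a live path from $s$ to $b$, let $v$ be the last vertex in $Z(y)\cup\{s\}$. An examined live edge has its head in $Z(y)$, so all edges of the path after $v$ are unexamined. A union bound over $v$ and (2) give
$$\Pr(b\in X\mid y)\le a_b+\sum_{v\in Z(y)}a_b/a_v\le a_b\Psi(y).\qquad∎$$

Trials that share an ancestor are correlated, and a trial's weight grows with its age. The next proof controls both effects by charging a split at age $i$ to the $i$ edges examined by that trial. These charges total at most $m$ along any line of descent.

**Theorem 1 (Relative Variance for Every Plan).** Suppose that the scores are calibrated. Let $B\ne\varnothing$ and $g\in\{\underline g_B,g_B,\overline g_B\}$. Then $W_1(g)$ has mean $\mu=\mu(g)$, and for $0<\eta\le1$,
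$$\operatorname{Var}W_1(g)\le\frac{18M}{\theta}\,\mu^2,\qquad \Pr\bigl(|W_1(g)-\mu|\ge\eta\mu\bigr)\le2\exp\Bigl(-\frac{\eta^2\theta}{36M}\Bigr).$$
In particular, $\theta=T/(12M)$ gives at most $T$ pairs in expectation and relative variance at most $216M^2/T$.

*Proof.* Put $f(y)=\sum_t\mathbb E[g(t,\Phi)\mid y]$ and $\xi=M\alpha(B)/N$. The function $g$ vanishes unless $B\cap X\neq\varnothing$, so Lemma 5 gives $f(y)\le M\alpha(B)\Psi(y)$. By (3), at the start of iteration $i$,
$$uf(y)\le i\xi.\tag{5}$$

Let $\Lambda=9(m+1)\xi$ and fix a real $\lambda$ with $|\lambda|\le1/\Lambda$. For a state $x$, define
$$\beta_x=\lambda+\lambda^2\xi\bigl(9(m+1)-8|x|\bigr).$$
Then $|\beta_x|\le2|\lambda|$. We prove two claims. In each, $Y$ is the total future contribution to $W_1(g)$, including that of recursive calls.

- **(A)** If a trial of a call at $x$ starts an iteration at $y$ with weight $u$, then $\mathbb Ee^{\lambda Y}\le1+\beta_xuf(y)$.
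- **(B)** A call Split$(y,w)$ satisfies $\mathbb Ee^{\lambda Y}\le\exp(\beta_ywf(y))$.

We use downward induction on $|y|$.

*Claim (A) at $y$ implies claim (B) at $y$.* Write $r=wN\psi$ and $z=\beta_yf(y)/(N\psi)$. By (5), $|z|\le2/9$. The trials are independent, so
$$\mathbb Ee^{\lambda Y}\le(1+z)^{\lfloor r\rfloor}\bigl(1+(r-\lfloor r\rfloor)z\bigr)\le e^{rz}=\exp(\beta_ywf(y)).$$

*Claim (A) at a terminal state.* If $g(t,y)=1$, then some $b\in B$ lies in $Z(y)$, and so $\alpha(B)\psi\ge a_bc_b\ge1$. By (3), the output weight is then at most $M(m+1)/(N\psi)\le(m+1)\xi$. Thus $0\le Y\le(m+1)\xi$, and $\mathbb EY=uf(y)$. Since $e^z\le1+z+z^2$ for $|z|\le1$,
$$\mathbb Ee^{\lambda Y}\le1+\bigl(\lambda+\lambda^2(m+1)\xi\bigr)uf(y)\le1+\beta_xuf(y).$$

*Claim (A) at a nonterminal state.* The bound in (A) is affine in $uf(y)$, and it equals $1$ for an ended trial, which we give weight zero. Steps (c) and (d) preserve the mean of $uf(y)$, so they preserve the bound. It remains to treat step (b).

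Put $r_1=p_euf(y^1)$ and $r_0=(1-p_e)uf(y^0)$. Then $r_0+r_1=uf(y)\le i\xi$. Write $\beta=\beta_x$ and $\beta'=\beta_{y^1}$. Since $|y^1|=|x|+i$, we have $\beta-\beta'=8\lambda^2i\xi$. Both $|\beta' r_1|$ and $|\beta r_0|$ are at most $2/9$. The recursive call is independent of the rest of the trial, so the induction hypothesis gives
$$\begin{aligned}
\mathbb Ee^{\lambda Y}&\le e^{\beta'r_1}(1+\beta r_0)\\
&\le\bigl(1+\beta'r_1+(\beta'r_1)^2\bigr)(1+\beta r_0)\\
&\le1+\beta r_0+\beta'r_1+4\lambda^2r_1^2+8\lambda^2r_0r_1\\
&\le1+\beta r_0+(\beta'+8\lambda^2i\xi)r_1=1+\beta uf(y).
\end{aligned}$$
This completes the induction.

At the initial state, (B) reads $\mathbb E\exp(\lambda(W_1(g)-\mu))\le\exp(\Lambda\mu\lambda^2)$. Comparing second-order terms at $\lambda=0$ gives variance at most $2\Lambda\mu$. Markov's inequality with $\lambda=\pm\eta/(2\Lambda)$ bounds each tail by $\exp(-\eta^2\mu/(4\Lambda))$. Finally, $\Lambda=9M\alpha(B)/\theta\le9M\mu/\theta$ by (1). ∎

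### C. Simultaneous Accuracy

A direct union bound over plans costs a factor $k$. Thinning removes this factor from the size of the collection, because by (1) each blocker adds its own activation probability to the allowed error.

**Theorem 2 (All Plans at Once).** Run LIS with the parameters (4). With probability at least $1-\delta$,
$$(1-\varepsilon)\mu(g)\le W_2(g)\le(1+\varepsilon)\mu(g)$$
for every $B\subseteq C$ with $|B|\le k$ and every $g\in\{\underline g_B,g_B,\overline g_B\}$. Given calibrated scores, $\mathbb E|W_2|=O(M^2\varepsilon^{-2}\ell)$, even for $k=M$.

*Proof.* The size bound follows from Lemma 4. Calibration fails with probability at most $\delta/3$, so assume that it succeeds. There are at most $(M+1)^k$ plans. By Theorem 1, all estimates $W_1(g)$ have relative error at most $\eta$, except with probability $6(M+1)^ke^{-k\ell}\le\delta/3$. Fix such a $W_1$.

We write the argument for $g_B$; it is identical for the other two indicators. Let the *rank* of $v$ be $\lfloor\log_2c_v\rfloor$. For a nonempty set $A$, let $i(A)$ be its largest rank and let $A^-$ consist of its vertices of smaller rank. Put $\Delta_A=g_A-g_{A^-}\in\{0,1\}$.

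If $\Delta_A(t,y)=1$, then a vertex of rank $i(A)$ is active, so $\Psi(y)\ge2^{i(A)}$. Such a pair is either kept surely, or has weight at most $2^{-i(A)}/K$ when kept. Apply Lemma 3 to the pairs of the second kind, with $d=|A|\ell$. Except with probability $2e^{-|A|\ell}$,
$$|W_2(\Delta_A)-W_1(\Delta_A)|\le\eta W_1(\Delta_A)+\tfrac{\eta}{4}|A|\,2^{-i(A)}.\tag{6}$$
Over all nonempty $A$ and all three indicators, the total failure probability is at most
$$6\bigl((1+e^{-\ell})^M-1\bigr)\le12Me^{-\ell}=\delta/3.$$

Now let $B_i$ be the set of vertices in $B$ of rank at most $i$. Then $g_B=\sum_i\Delta_{B_i}$, where $i$ runs over the ranks that occur in $B$. Moreover,
$$\sum_i|B_i|2^{-i}\le\sum_{b\in B}2^{1-\lfloor\log_2c_b\rfloor}\le\sum_{b\in B}\frac4{c_b}\le4\alpha(B).$$
Summing (6) gives $|W_2(g_B)-W_1(g_B)|\le\eta W_1(g_B)+\eta\alpha(B)$. By (1), the relative error of $W_2(g_B)$ is at most $\eta+\eta(1+\eta)+\eta\le\varepsilon$. ∎

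Since the guarantee is simultaneous, it covers plans chosen after seeing the samples.

**Corollary 1 (Arbitrary Blocking Constraints).** Let $\mathcal B$ be any family of plans of size at most $k$, and consider any one of the three objectives. On the event of Theorem 2, a $\rho$-approximate maximizer of its estimate over $\mathcal B$ is a $\rho\frac{1-\varepsilon}{1+\varepsilon}$-approximate maximizer of the objective over $\mathcal B$.

For example, suppose that only a given subset of vertices can be blocked. Threshold greedy on $W_2$ then maximizes $\underline D$ within $1-1/e-O(\varepsilon)$, even if every allowed plan has exponentially small value.

### D. Solution Quality

We turn to Algorithm 2. The next lemma shows that blocking $B_0$ first costs little in either bound.

**Lemma 6 (Reserved Blockers).** If $|B_0|\le\varepsilon k$, then
$$\max_{|A|\le k}\underline H(A)\ge\underline{\mathrm{OPT}},\qquad \mathrm{OPT}\le\max_{|A|\le k}\overline H(A)\le(1+\varepsilon)\overline{\mathrm{OPT}}.$$

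*Proof.* Suppose that $b\in B$ lies in the common-path set of $t$. Either $B_0$ saves $t$, or $t$ is active in $\Phi-B_0$. In the second case $b\notin B_0$, and $b$ still lies on every live path to $t$. Hence $\underline D(B)\le\underline H(B\setminus B_0)$, which proves the first inequality.

The second follows from $D(B)\le D(B\cup B_0)\le\overline H(B\setminus B_0)$.

For the third, a selected path that avoids $B_0$ remains the selected path in $\Phi-B_0$. Thus every target counted by $\overline H(A)$ has a selected path in $\Phi$ that meets $B_0\cup A$, and no target is counted twice. So $\overline H(A)\le\overline D(B_0\cup A)$, which is at most $(1+\varepsilon)\overline{\mathrm{OPT}}$ by Lemma 1. ∎

**Theorem 3 (Solution Quality).** Let $\gamma'=1-1/e-5\varepsilon$. Algorithm 2 returns a plan $B$ with $|B|\le k$ such that, with probability at least $1-1/n^2$,
$$\gamma'\,\underline{\mathrm{OPT}}\le L\le D(B)\le\mathrm{OPT}\le U\le\overline{\mathrm{OPT}}/\gamma'.$$
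On the same event, every executed stage has $\tau>\underline{\mathrm{OPT}}/4$.

*Proof.* In each stage, apply Lemma 3 with $\eta=\varepsilon$. Use $d=\ell'$ for the first two batches and $d=k\ell'$ for the third. Except with probability $8ne^{-\ell'}$, the estimates $\hat a_v$ of step 2 and the estimates of step 3 satisfy
$$|\hat a_v-a_v|\le\varepsilon a_v+\frac{\varepsilon\tau}{2M},\qquad |h(A)-H(A)|\le\varepsilon H(A)+\varepsilon\tau\tag{7}$$
for all $v$ and all sets $A$ of size at most $k$, and likewise for $\underline h$ and $\overline h$. The total failure probability over all stages is at most $1/n^2$. Assume that no failure occurs.

*Validity.* By (7), $L\le H(A)=D(B)$. By Lemma 1, $\overline h(A')/\gamma$ is at least the maximum of $\overline h$. Then (7) and Lemma 6 give $U\ge\max\overline H\ge\mathrm{OPT}$.

*Stopping.* Since $k-|B_0|\ge(1-\varepsilon)k$, Lemmas 1 and 6 and (7) give
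$$h(A)\ge\underline h(A)\ge\gamma(1-\varepsilon)\bigl((1-\varepsilon)\underline{\mathrm{OPT}}-\varepsilon\tau\bigr).$$
Consequently,
$$L\ge(1-1/e-3\varepsilon)\,\underline{\mathrm{OPT}}-2\varepsilon\tau.\tag{8}$$
As $\varepsilon\le1/50$, this implies $L\ge\tau$ whenever $\tau\le\underline{\mathrm{OPT}}/2$.

We have $\pi\le\sum_va_v\le\pi M$, so $\pi/M\le\underline{\mathrm{OPT}}\le\pi M$. The value of $\tau$ starts at $\pi M$, halves at each stage, and is at most $\pi/(2M)$ at stage $J$. Hence the algorithm stops with $L\ge\tau$, and every executed stage has $\tau>\underline{\mathrm{OPT}}/4$.

*The outer inequalities.* At the last stage $\tau\le L$, so (8) gives $L\ge\gamma'\underline{\mathrm{OPT}}$. Also $\tau\le L\le\overline{\mathrm{OPT}}$. By (7) and Lemma 6, $\overline h(A')\le(1+\varepsilon)^2\overline{\mathrm{OPT}}+\varepsilon\tau$. Therefore
$$U\le\frac{1+5\varepsilon}{\gamma(1-\varepsilon)}\,\overline{\mathrm{OPT}}\le\overline{\mathrm{OPT}}/\gamma'.\qquad∎$$

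The inner inequalities are the guarantee of [1, Theorem 4]. The outer ones show that the algorithm certifies every ratio up to $(\gamma')^2\,\underline{\mathrm{OPT}}/\overline{\mathrm{OPT}}$.

### E. Complexity

Let $P\le m$ be the sum of the probabilities of the edges within $C$. Let $\kappa$ be the expected number of edges in the active subgraph, and let $\sigma=\mathbb E|X|\le\kappa$.

**Theorem 4 (Running Time).**

1. Calibration takes time $\tilde O(mn^2)$. Given calibrated scores, building $W_1$ takes expected time $\tilde O(m+\theta mM)$. With the parameters (4), this is $\tilde O(kmn^2\varepsilon^{-2})$.
2. Algorithm 2 takes expected time
$$\tilde O\Bigl(m+\frac{M}{\varepsilon^3}\min\Bigl\{\frac{k\kappa}{\underline{\mathrm{OPT}}},\ \frac{M+P}{\varepsilon}\Bigr\}\Bigr).$$
3. If the incoming probabilities of each vertex sum to at most $1$, as under weighted cascade, then $P\le M$ and $\kappa\le3\sigma$.

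*Proof.* (1) Calibration applies Lemma 2 to each vertex. For Split, keep one copy of the current state and undo the changes of a trial when it ends. An iteration then costs $O(1)$, apart from the trials it creates, and an output costs $O(m)$. A trial has at most $\sum_{i\le m+1}1/i$ iterations in expectation. Lemma 4 gives the bound.

(2) At each vertex, list the outgoing edges of probability one and store prefix products of $1-p_e$ for the others. One uniform draw and a binary search then find the next live edge. The same table gives the first live source edge under the conditioning. So a cascade is generated in time nearly linear in its number of live edges. Since $\pi\nu\ge1$, a batch of rate $\nu$ has at most $2\nu\kappa$ live edges in expectation.

For each cascade, build the dominator tree [17] and the lexicographic breadth-first tree. In these trees a blocker covers its subtree, which gives $\underline g$ and $\overline g$, respectively. Store the uncovered vertices of each tree in preorder in a balanced search tree. Counting the uncovered vertices of a subtree, or deleting one of them, takes $O(\log n)$ time. Hence a stage costs $\tilde O(1/\varepsilon)$ times the sum of $M$ and its number of live edges.

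Whether a vertex is active is independent of its outgoing edges, and $q_v\le a_v$. Hence
$$\kappa=\sum_vq_v+\sum_{(u,v):\,u\in C}a_up_{uv}\le(M+P)\max_va_v\le(M+P)\,\underline{\mathrm{OPT}}.\tag{9}$$

Consider a stage in which $\tau>\underline{\mathrm{OPT}}/4$ and the first bound in (7) holds. Its batches have $O(k\nu\kappa)$ live edges in expectation, which gives the first term of the minimum.

For the second term, (9) bounds the first two batches by $\tilde O(M(M+P)\varepsilon^{-2})$ live edges. For $v\notin B_0$, the set $B_0\cup\{v\}$ has more than $\varepsilon k$ and at most $k$ vertices, all with estimates at least $\hat a_v$. By (1) and (7),
$$\varepsilon k\,\hat a_v\le(1+\varepsilon)\underline{\mathrm{OPT}}+\tau=O(\tau),$$
and so $a_v=O(\tau/(\varepsilon k))$. Counting as in (9), the expected number of live edges in the third batch is at most
$$2k\nu\Bigl(\alpha(B_0)+(M+P)\max_{v\notin B_0}a_v\Bigr)=\tilde O\bigl(M(M+P)\varepsilon^{-3}\bigr).$$

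A stage violating one of the two assumptions is executed with probability at most $1/n^2$. Every stage has $\tau\ge\pi/(4M)$. Since $\underline{\mathrm{OPT}}\le\pi M$, $\kappa\le\pi(M+P)$ and $k\le M$, the expected cost of any fresh batch is at most $\tilde O(M^2)$ times the claimed bound. These stages therefore do not change the bound. There are $O(\log n)$ stages.

(3) The bound on $P$ is immediate. Let $Y_t\le1$ be the total probability of the edges into $t$ whose tails are active in $\Phi-t$. Then $a_t\ge\mathbb E(1-e^{-Y_t})\ge\mathbb EY_t/2$. Deleting an inactive vertex changes no activation. So the total probability of the edges into $t$ whose tails are active in $\Phi$ is at most $Y_t+\mathbf 1\{t\in X\}$. Taking expectations and summing over $t$ gives $\kappa\le3\sigma$. ∎

Under weighted cascade, Algorithm 2 thus takes expected time $\tilde O(m+kn\varepsilon^{-3})$ whenever $\underline{\mathrm{OPT}}$ is a constant fraction of the spread.

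## VI. Worst-Case Evaluation

We first show that SIG does not satisfy the bounds of Section V. We then show that no sampler can use substantially fewer pairs than LIS.

### A. Source-Integrated Sampling

**Theorem 5 (Sample Requirements of SIG).**

1. On a path with all probabilities $1/2$, one SIG sample with a uniform target has relative variance $M2^{M-1}-1$ for some plan of size one.
2. If SIG's lower bound is valid and it certifies ratio $\rho$ after sampling, then its last validation batch has at least $\rho M/\mathrm{OPT}$ samples. This number is unbounded even on graphs with three vertices.

*Proof.* (1) Block the last vertex. The sample is nonzero exactly when that vertex is the target and all $M-1$ internal edges are live. This has probability $1/(M2^{M-1})$, and the nonzero value is constant.

(2) With $T$ validation samples, both upper endpoints in [1, Section IV-D] are at least $M/T$, even if all observations are zero. Certification therefore requires $\mathrm{OPT}\ge\rho M/T$. Now let $s$ have two out-neighbors, each reached with probability $q$, and let $k=1$. SIG's preprocessing does not solve this instance, and $T\ge2\rho/q$. ∎

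### B. Optimality of the Sample Size

**Theorem 6 (Lower Bound for Every Sampler).** For each $r\ge2$ there is a network with $n=\Theta(r2^r)$ vertices, so that $4^r=\Theta(n^2/\log^2n)$, with the following properties.

1. Every collection that estimates $D$ within a factor $1\pm\frac12$ on all plans of size at most $r$ has at least $4^r$ pairs.
2. Every random collection of expected size $T$ that is unbiased for $D$ on these plans has relative variance at least $4^{r-1}/T-1$ for one of them.

*Proof.* Put $q=2^{-r}$. The source has an edge of probability $q$ to each of $x_1,\dots,x_{2^r}$. All other edges have probability one. For each $j$, each $i\in\{1,\dots,r\}$ and each $\beta\in\{0,1\}$, add a path
$$x_j\to b_{j,i,\beta}\to y_{i,\beta}.$$
The vertices $y_{i,\beta}$ are shared among all $j$. For each $z\in\{0,1\}^r$, add a set $T_z$ of $19r$ vertices, each with in-neighbors $y_{1,z_1},\dots,y_{r,z_r}$.

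A single blocker $b=b_{j,i,\beta}$ can save only itself and $y_{i,\beta}$, and only when $x_j$ is active. So $D(\{b\})\le2q$.

The plan $B_{j,z}=\{b_{j,i,z_i}:1\le i\le r\}$ saves all of $T_z$ when $x_j$ is the only active neighbor of $s$. Hence
$$D(B_{j,z})\ge19rq(1-q)^{2^r-1}\ge19rq/3.$$

Call a pair $(t,\Phi)$ *private* to $(j,z)$ if $B_{j,z}$ saves $t$ but none of its members does so alone. This forces $t\in T_z$ and makes $x_j$ the only active neighbor of $s$. Each pair is therefore private to at most one of the $4^r$ indices. If $W$ has no pair private to $(j,z)$, then for $B=B_{j,z}$,
$$W(g_B)\le\sum_{b\in B}W(g_{\{b\}}).\tag{10}$$

(1) The accuracy assumption makes the left side of (10) at least $19rq/6$ and the right side at most $3rq$. This is impossible, so every index has a private pair in $W$.

(2) For some index $(j,z)$, the probability that $W$ contains a private pair is at most $T/4^r$. Let $Y$ be the positive part of the left side of (10) minus its right side. Then $0\le Y\le W(g_B)$ and $\Pr(Y>0)\le T/4^r$. Unbiasedness gives $\mathbb EY\ge D(B)-2rq\ge D(B)/2$. By the Cauchy–Schwarz inequality,
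$$\mathbb E\,W(g_B)^2\ge\frac{(\mathbb EY)^2}{\Pr(Y>0)}\ge\frac{4^{r-1}}{T}D(B)^2.\qquad∎$$

This lower bound concerns the true objective $D$. We do not claim that $n^2$ pairs are needed for $\underline D$ alone.

## VII. Conclusion

Integrating over the edges that make a cascade rarer gives unbiased estimates with polynomial relative variance for every blocking plan. The resulting sample size is optimal in $n$ up to logarithmic factors, and one collection serves all plans. A plan can also be selected and certified in a time bound independent of the budget and the edge probabilities. Two questions remain open: whether the factor $k$ can be removed from the time to build the collection, and whether selection can be done in subquadratic time on every sparse network.
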